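# One Layer Norm Stabilises Every Smooth Architecture, but Not Every ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziomek, Whittle and Osborne proved that one Layer Norm (LN) bounds the predictions of certain infinitely-wide networks, by showing that it bounds their Neural Tangent Kernel (NTK). We ask what happens when the NTK stays unbounded despite the LN, as it already does for tanh. We show that the trained prediction is at most a constant times the standard deviation of the *untrained* output, which one LN controls directly. This holds for fully-connected networks with essentially any activation, and for any architecture built from smooth operations, including recurrent networks and transformers. For smooth architectures we also prove a finite-width guarantee: the output after gradient descent has sub-Gaussian tails, uniformly in the width, the training time and the test input. Smoothness cannot be dropped in general. A pooling network with a final LN extrapolates stably if and only if its activation has two square-integrable derivatives. With ReLU its predictions can grow like the cube root of the input, and this rate is sharp.

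## 1 Introduction

Neural networks are routinely queried on inputs larger or longer than any they were trained on. The training loss says nothing about such inputs, so protection against extreme outputs must come from the architecture and the optimiser.

Ziomek, Whittle and Osborne [1] found such protection in Layer Normalisation [2]. An infinitely-wide network performs regression with its NTK $\Theta$ [3, 4], so its mean prediction at $x$ is at most a constant times $\sqrt{\Theta(x,x)}$. They prove that $\Theta(x,x)$ is bounded for fully-connected networks with an LN and an asymptotically homogeneous activation of degree above $1/2$. They prove the same for architectures that begin with a linear layer and an LN.

Outside these cases the argument can break down, because an LN bounds activations but need not bound gradients. A tanh network with an LN in its second layer has $\Theta(x,x)\asymp\|x\|$. The result also fixes $x$ before sending the width to infinity, whereas a deployed network has a fixed width and meets arbitrary inputs. *Does one LN still guarantee stable extrapolation when it fails to bound the NTK?*

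Our answer depends on the smoothness of the activation. Write $K(x,x)$ for the output variance at initialisation. Our contributions are as follows.

- Theorem 1 replaces $\sqrt{\Theta(x,x)}$ by $\sqrt{K(x,x)}$ for fully-connected networks, with no homogeneity assumption. One LN in any layer therefore bounds their predictions.
- Theorem 2 does the same for every smooth architecture, with an explicit constant.
- Theorem 3 determines exactly which activations are safe in a pooling network with a final LN. ReLU is not among them.
- Theorem 4 proves stability for finite smooth networks trained by gradient descent, without linearising the network at the test input.

## 2 Preliminaries and Problem Setting

A network of width $n$ has hidden parameters $w$ and a readout $v\in\mathbb R^{n+1}$. It computes
$$f_\theta(x)=v\cdot\varphi_w(x),\qquad \varphi_w(x)=\big(\xi_w(x)/\sqrt n,\ \sigma_b\big),$$
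where $\xi_w(x)\in\mathbb R^n$ is the last hidden layer and $\sigma_b>0$ is the bias scale. The parameters $\theta=(w,v)$ are initialised from the standard Gaussian measure $\gamma$. Appendix A specifies the architectures.

For $z\in\mathbb R^n$ with coordinate mean $\mu$ and coordinate variance $\sigma^2$, set
$$\mathrm{LN}(z)=\frac{z-\mu\mathbf 1}{\sqrt{\sigma^2+\varepsilon}},\qquad\text{so that}\quad\|\mathrm{LN}(z)\|\le\sqrt n .$$
Theorems 1 and 3 allow any $\varepsilon\ge0$. Smooth architectures use $\varepsilon>0$, as implementations do.

The training set $(x_a,y_a)_{a=1}^N$ is fixed. All parameters are trained by gradient descent on $\frac12\sum_a(f_\theta(x_a)-y_a)^2$ with step size $\eta$, giving iterates $\theta_t=(w_t,v_t)$. The two limiting kernels at initialisation are
$$K(x,x')=\lim_{n\to\infty}\varphi_w(x)\cdot\varphi_w(x'),\qquad \Theta(x,x')=\lim_{n\to\infty}\nabla_\theta f_\theta(x)\cdot\nabla_\theta f_\theta(x').$$
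The subscript "tr" denotes a Gram matrix on the training inputs. As in [1], the mean prediction of the trained infinitely-wide network is
$$\bar f(x)=\sum_a\alpha_a\Theta(x,x_a),\qquad \alpha=\Theta_{\rm tr}^{-1}y .$$

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C>0$ may change between lines. They may depend on the architecture, the training set and $\eta$, but never on the test input, the width or the training time.

## 3 Theoretical Results

**Assumption 1.** The matrix $\Theta_{\rm tr}$ is positive definite.

**Assumption 2.** The activation $\phi$ is non-constant and locally absolutely continuous, and $\phi,\dot\phi$ are square-integrable under every centred Gaussian.

Assumption 1 is in force throughout. Assumption 2 admits ReLU, GELU, SiLU and the homogeneous activations of [1]. It also admits tanh, sigmoid, sine and the exponential, which fail the homogeneity hypothesis of [1].

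### 3.1 Fully-connected networks are stable for every activation

**Theorem 1.** *For a fully-connected network satisfying Assumption 2, with or without LNs,*
$$|\bar f(x)|\le C\sqrt{K(x,x)}\qquad\text{for all }x\in\mathbb R^d .$$
*If at least one layer has an LN, then $\sup_x|\bar f(x)|<\infty$.*

*Proof sketch.* The bias keeps the first-layer correlation between a distant input and a training input away from $\pm1$. This gap survives every layer, whatever the scale of the test input. It damps high Hermite degrees geometrically, and only high degrees can make gradients much larger than activations. See Appendix C. ∎

The theorem covers unbounded kernels. Take two hidden layers with an LN in the second, and let $q=\|x\|^2/d+\sigma_b^2$. Recursion (1) in Appendix A gives
$$\Theta(x,x)\asymp1+q\,\mathbb E\,\dot\phi(\sqrt q\,g)^2,\qquad g\sim\mathcal N(0,1),$$
for both tanh and sine. This grows like $\|x\|$ for tanh and like $\|x\|^2$ for sine, yet both networks have bounded predictions.

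### 3.2 Every smooth architecture is stable

A *smooth architecture* computes $\xi_w(x)$ by matrix multiplications, coordinate averages, and smooth coordinatewise maps with polynomially bounded derivatives. Weights may be reused, and the length of the computation may depend on $x$. This is the smooth case of the Tensor Program framework [5, 6]. It includes convolutional, residual, graph and recurrent networks, and transformers with attention logits scaled by $1/n$.

We call the architecture *normalised* if $\xi_w(x)$ is obtained from the output of one LN by a fixed, possibly empty, sequence of linear layers and Lipschitz activations. Anything may precede that LN, but nothing may bypass it.

**Theorem 2.** *For a smooth architecture the limit $\Upsilon(x,x')=\lim_n\langle\nabla^2_\theta f_\theta(x),\nabla_\theta^2f_\theta(x')\rangle_F$ exists, and every input $x$ satisfies*
$$|\bar f(x)|\le B\sqrt{K(x,x)},\qquad B^2=\alpha^\top(\Theta_{\rm tr}+\Upsilon_{\rm tr})\,\alpha .$$
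*If the architecture is normalised, then $\sup_x|\bar f(x)|<\infty$. If the LN directly precedes the readout, then $\sup_x|\bar f(x)|\le B\sqrt{1+\sigma_b^2}$.*

*Proof sketch.* The NTK pairs one derivative at the test input with one derivative at a training input. Gaussian integration by parts in parameter space moves both derivatives onto the training input. Only the value of the network at the test input remains. See Appendix D. ∎

In particular, one constant bounds the predictions on sequences of all lengths, or on graphs of all sizes. The LN's effect on the forward pass suffices for this, regardless of its effect on gradients at the test input.

### 3.3 A ReLU network can explode through a final Layer Norm

Theorem 1 allows rough activations and Theorem 2 allows general architectures. The two cannot be combined.

Let the input be a finite list $x=((c_j,p_j))_j$ of points $p_j\in\mathbb R^2$ with weights $c_j\in\mathbb R$. Examples are a cloud of charges and the neighbourhood of a vertex in a signed graph. Measure its size by $|x|=\sum_j|c_j|(1+\|p_j\|)$. The *pooling network* has
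$$\xi_w(x)=\mathrm{LN}\Big(\tfrac1{\sqrt n}W^{(1)}\sum_jc_j\,\phi\big(\tfrac1{\sqrt2}W^{(0)}p_j+\sigma_bb^{(0)}\big)+\sigma_bb^{(1)}\Big).$$

**Theorem 3.** *For the pooling network under Assumption 2, the following are equivalent.*

*(a) The prediction $\bar f$ is bounded for every training set.*

*(b) The activation has a weak second derivative that is square-integrable under every centred Gaussian.*

*If (b) fails, there is a single training example with label $1$ for which $\bar f(x)\to-\infty$ along a sequence of three-point inputs.*

*For ReLU, $\bar f(x)\le-c|x|^{1/3}$ along such a sequence, while every training set satisfies $|\bar f(x)|\le C(1+|x|)^{1/3}$.*

*Proof sketch.* Integration by parts gives (b)⇒(a). For the converse, place weights $\lambda,-2\lambda,\lambda$ on three points close to the training point. With ReLU, this second difference concentrates on the few neurons whose kink lies near the training point. The pooled activations then have bounded mean square, so the LN does not shrink them, while their gradient pairing with the training point diverges. See Appendix E. ∎

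Thus ReLU, Leaky ReLU and SELU are unstable here, while ELU, GELU, SiLU and squared ReLU are stable. For the homogeneous activations $\max(0,t)^m$, the condition $m>1/2$ of [1] becomes $m>3/2$.

### 3.4 Is infinite width necessary?

At width $n$, an LN by itself only gives $|f_\theta(x)|\le C\|v\|\asymp\sqrt n$. The usual linearisation estimates do not improve this uniformly, because they depend on derivatives at the test input. Nevertheless the guarantee survives.

**Theorem 4.** *Consider a smooth architecture and $0<\eta<2/\lambda_{\max}(\Theta_{\rm tr})$. There are sets $G_n$ of initialisations, with $\gamma(G_n)\to1$, on which gradient descent converges to zero loss. For every width $n$, input $x$, time $t\in\mathbb N\cup\{\infty\}$ and level $s\ge0$,*
$$\mathbb P\big(\theta_0\in G_n,\ |f_{\theta_t}(x)|>s\,\|\varphi_{w_t}(x)\|\big)\le Ce^{-cs^2}.$$
*If the architecture is normalised, then also*
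$$\mathbb P\big(\theta_0\in G_n,\ |f_{\theta_t}(x)|>s\big)\le Ce^{-cs^2}.$$

*Proof sketch.* At initialisation, $f_\theta(x)/\|\varphi_w(x)\|$ is exactly standard normal for every $x$. We show that training cannot make its rare events common. Training collapses volume in $N$ directions, so we first correct the trained readout by a bounded amount to undo the collapse. The resulting map is $\mathrm{id}+u$, where $Du$ has bounded Frobenius norm and $(Du)^2$ is small. Comparing $\mathrm{id}+u$ with $\mathrm{id}-u$ then controls the change of measure. See Appendix F. ∎

The set $G_n$ does not depend on the test input. Hence, for a normalised architecture and any $M$ inputs chosen independently of the initialisation, all $M$ outputs are at most $C\sqrt{\log(2M/\delta)}$ with probability $1-\delta-o(1)$. The number, size and length of these inputs may grow arbitrarily fast with $n$.

The supremum over $x$ cannot be moved inside the probability, even at $t=0$. For $x\in\mathbb R$, take
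$$\xi=\mathrm{LN}\big(n^{-1/2}W\sin(xa+\sigma_bb)+\sigma_bb'\big).$$
Let $\tilde v$ be the first $n$ readout weights minus their mean. The entries of $a$ are almost surely rationally independent. By Kronecker's theorem, the vector of sines therefore comes arbitrarily close to $\mathrm{sign}(W^\top\tilde v)$. There the output has order $\|W^\top\tilde v\|_1/n\asymp\sqrt n$.

## 4 Related Work

The closest work is [1], whose question and setting we adopt. Our counterexample lies outside its hypotheses. Earlier, Xu et al. [7] used the NTK to show that ReLU networks extrapolate linearly. Soleymani et al. [8] show that normalisation can make Lipschitz constants grow exponentially, which is a further reason to seek guarantees that avoid test-time gradients.

The Hermite calculus for neural kernels is due to Daniely et al. [9]. For one hidden layer on the sphere, Simon et al. [10] obtain the NTK from $K$ by differentiation, a special case of the integration by parts used here. Holzmüller and Schölpple [11] relate activation smoothness to the function spaces of both kernels on the sphere, where growth at infinity does not arise. For fully-connected networks, the kernel $\Upsilon$ appears in Jacot et al. [12], and the smallness of the Hessian in operator norm appears in Liu et al. [13]. Our convergence argument for gradient descent follows [4].

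Clerico et al. [14] track the parameter density along gradient descent to obtain PAC-Bayes bounds, which diverge with training time. Our readout correction removes the corresponding divergence in our setting. It is analogous to the readout transformation that Hron et al. [15] apply to Bayesian posteriors. Comparing a transformation with its opposite is a device from statistical mechanics, used by Pfister [16] and Richthammer [17].

## 5 Conclusions

One LN stabilises extrapolation in many networks whose NTK is unbounded. It does so in fully-connected networks with general activations and in all normalised smooth architectures, where the guarantee also holds at finite width. With signed pooling, the choice between ReLU and GELU decides whether predictions are bounded.

Our constants depend on the training set, which is held fixed as the width grows. Theorems 1 and 3 concern the infinite-width predictor only, and we report no experiments. As in [1], a bounded prediction need not be an accurate one.

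## A Parametrisation and Initialisation

### A.1 Fully-connected networks

Let
$$z^{(0)}=\tfrac1{\sqrt d}W^{(0)}x+\sigma_bb^{(0)},\qquad z^{(h+1)}=\tfrac1{\sqrt n}W^{(h+1)}\phi(\tilde z^{(h)})+\sigma_bb^{(h+1)},$$
where each $\tilde z^{(h)}$ is either $z^{(h)}$ or $\mathrm{LN}(z^{(h)})$. The output is the scalar $z^{(L)}$.

As in [1, 5], the infinitely-wide network is described by the following recursion. Start from $\Sigma_0=\Theta_0=x\cdot x'/d+\sigma_b^2$. Put $q_h=\Sigma_h(x,x)$. Let $\omega_h=\sqrt{q_h/(q_h+\varepsilon)}$ if layer $h$ has an LN, and $\omega_h=\sqrt{q_h}$ otherwise. Primes denote the same quantities at $x'$. Define
$$\rho_h=\frac{\Sigma_h(x,x')}{\sqrt{q_hq_h'}},\qquad \tau_h=\frac{\Theta_h(x,x')}{\sqrt{q_hq_h'}} .$$
For standard normals $g,g'$ with correlation $\rho_h$,
$$\begin{aligned}\Sigma_{h+1}&=\mathbb E[\phi(\omega_hg)\phi(\omega_h'g')]+\sigma_b^2,\\ \Theta_{h+1}&=\Sigma_{h+1}+\tau_h\,\omega_h\omega_h'\,\mathbb E[\dot\phi(\omega_hg)\dot\phi(\omega_h'g')].\end{aligned}\tag{1}$$
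Then $K=\Sigma_L$ and $\Theta=\Theta_L$.

### A.2 Smooth architectures

The hidden parameters are finitely many $n\times n$ matrices and vectors in $\mathbb R^n$. A *program* is a finite list of vectors in $\mathbb R^n$, called *nodes*. It begins with the parameter vectors. Each further node is formed from earlier ones in one of three ways:

1. as $n^{-1/2}Wh$ or $n^{-1/2}W^\top h$, for a parameter matrix $W$;
2. as the average $n^{-1}\mathbf 1\mathbf 1^\top h$;
3. as $\psi(h^1,\dots,h^m)$, applied coordinatewise, where $\psi$ is $C^\infty$ and it and each of its derivatives are polynomially bounded.

A smooth architecture assigns to each input $x$ a program, independent of $n$, whose last node is $\xi_w(x)$. The functions $\psi$ may depend on $x$. For example, $W^{(0)}x$ is a linear function of the columns of $W^{(0)}$. An LN is a composition of operations 2 and 3, once $(t+\varepsilon)^{-1/2}$ is smoothly cut off on $t<0$.

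In a normalised architecture, $\|\mathrm{LN}(z)\|\le\sqrt n$ implies
$$\sup_x\|\varphi_w(x)\|\le C\quad\text{whenever every matrix and vector in }w\text{ has norm at most }4\sqrt n.\tag{2}$$
At initialisation, all these norms are at most $3\sqrt n$ with probability tending to one.

## B Auxiliary Results

We use standard facts of Gaussian analysis. Let $u,\tilde u$ and their derivatives be square-integrable under $\mathcal N(0,1)$, and let $a_k,\tilde a_k$ be the orthonormal Hermite coefficients of $u,\tilde u$. For standard normals with correlation $\rho$,
$$\mathbb E[u(g)\tilde u(g')]=\sum_{k\ge0}a_k\tilde a_k\rho^k,\qquad \mathbb E[\dot u(g)\dot{\tilde u}(g')]=\sum_{k\ge1}ka_k\tilde a_k\rho^{k-1}.\tag{3}$$
Moreover, $u$ has a square-integrable weak second derivative exactly when $\sum k^2a_k^2<\infty$.

In any dimension, the operator $\mathcal L=\theta\cdot\nabla-\Delta$ multiplies the Hermite component of degree $k$ by $k$. If $U$ has one and $V$ has two square-integrable derivatives, then
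$$\mathbb E[\nabla U\cdot\nabla V]=\mathbb E[U\,\mathcal LV],\qquad \mathbb E(\mathcal LV)^2=\mathbb E\|\nabla V\|^2+\mathbb E\|\nabla^2V\|_F^2.\tag{4}$$

We also use the Gaussian case of the following result.

**Master Theorem (Golikov and Yang [6]).** *For every node $h$ of a program as in Appendix A.2, with independent standard Gaussian parameters, $n^{-1}\sum_ih_i$ converges to a deterministic limit, almost surely and in $L^p$ for every $p<\infty$.*

Call a function of the parameters a *field* if it has finitely many blocks, each of one of three forms: a constant scalar, a finite sum of vectors $n^{-1/2}g$, or a finite sum of matrices $n^{-1}gh^\top$. Here $g,h$ are nodes, and matrix blocks are read as vectors of their entries. Write $\ell=\log n$.

**Lemma 1.** *The inner product of two fields of the same shape converges in $L^1$ to a constant. For every field $Y$ and every $\beta>0$,*
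$$\mathbb E_{\theta_*\sim\gamma}\sup_{\|\theta-\theta_*\|\le\ell^3}\|DY(\theta)\|^2=O(n^{-1+\beta}).$$

*Proof.* An inner product of fields is a polynomial in averages of nodes, so the Master Theorem gives the first claim.

For the second, set $\mathcal M=1+\ell^3+\max_W\|W\|/\sqrt n+\max_h\|h\|_\infty$, evaluated at $\theta_*$. For even $m\ge p$, the Master Theorem gives
$$\mathbb E\|h\|_\infty^p\le\Big(\mathbb E\sum_ih_i^m\Big)^{p/m}=O(n^{p/m}).$$
Each moment of $\|W\|/\sqrt n$ is bounded. Hence $\mathbb E\mathcal M^p=O(n^\beta)$ for all $p,\beta>0$.

We show by induction over nodes that $\|h\|_\infty$ and $\|Dh\|$ are bounded on the ball by a polynomial in $\mathcal M$. A parameter vector has $\|Dh\|=1$. Operation 1 produces a derivative of norm at most $\|h\|_\infty+n^{-1/2}\|W\|\|Dh\|$. Operation 2 is a contraction. Operation 3 multiplies earlier derivatives by diagonal matrices whose entries are polynomially bounded in earlier sup norms. In each case the new node then satisfies $\|h(\theta)\|_\infty\le\mathcal M+\ell^3\sup\|Dh\|$, which closes the induction.

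Since $\|h\|\le\sqrt n\|h\|_\infty$, every block of $Y$ has derivative at most $n^{-1/2}$ times a polynomial in $\mathcal M$. ∎

**Lemma 2.** *In a smooth architecture, $\varphi_w(x)$ and $\nabla f_\theta(x)$ are fields. If $\zeta$ is an independent copy of $\theta$, then $\nabla^2f_\theta(x)\zeta$ is a field in $(\theta,\zeta)$. The limits defining $K$, $\Theta$ and $\Upsilon$ exist in $L^1$.*

*Proof.* The claim for $\varphi$ is immediate. Backpropagation from $(v_1,\dots,v_n)$ uses only operations 1–3, so the adjoints $\sqrt n\,\partial f/\partial h$ are nodes. The gradient in a parameter vector is $n^{-1/2}$ times an adjoint. Each use of a parameter matrix contributes $n^{-1}$ times an outer product of two nodes. Thus $\nabla f$ is a field.

Differentiating a program in the direction $\zeta$ also uses only operations 1–3, so $\nabla^2f\,\zeta$ is a field. Lemma 1 now gives the limits. For $\Upsilon$, use $\langle H,H'\rangle_F=\mathbb E_\zeta[H\zeta\cdot H'\zeta]$ and the fact that conditional expectation contracts $L^1$. ∎

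## C Proof of Theorem 1

Fix a training input $x'$. It suffices to prove $|\Theta(x,x')|\le C\sqrt{K(x,x)}$.

The Gaussian second moments of $\phi$ and $\dot\phi$ are continuous in the variance, by dominated convergence of the densities. Hence $\Theta(x,x)$ is continuous. As $K(x,x)\ge\sigma_b^2$, Cauchy–Schwarz settles the case $\|x-x'\|\le1$.

Now let $\|x-x'\|\ge1$. Lagrange's identity for the vectors $(x/\sqrt d,\sigma_b)$ and $(x'/\sqrt d,\sigma_b)$ gives
$$1-\rho_0^2\ge\frac{\sigma_b^2\|x-x'\|^2}{d\,q_0q_0'}\ge c .$$
Let $a_k,a_k'$ be the Hermite coefficients of $\phi(\omega_h\cdot)$ and $\phi(\omega_h'\cdot)$, so that $q_{h+1}=\sigma_b^2+\sum a_k^2$. By (1), (3) and Cauchy–Schwarz,
$$\rho_{h+1}^2\le\frac{\sigma_b^2+\sum_k a_k'^2\rho_h^{2k}}{q'_{h+1}}\le1-\nu_h(1-\rho_h^2),\qquad \nu_h=\frac{\sum_{k\ge1}a_k'^2}{q_{h+1}'} .$$
The number $\nu_h$ does not depend on $x$, and it is positive because $\phi$ is non-constant. Thus $1-|\rho_h|\ge c$ in every layer.

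Next, $k|\rho|^{k-1}\le(1-|\rho|)^{-1}$ and $\sum|a_ka_k'|\le\sqrt{q_{h+1}q_{h+1}'}$. So (1) and (3) give
$$|\tau_{h+1}|\le1+\frac{|\tau_h|}{1-|\rho_h|}.$$
Since $|\tau_0|\le1$, we obtain $|\tau_L|\le C$, which is the required inequality.

If layer $h$ has an LN, then $\omega_h\in[\sigma_b/\sqrt{\sigma_b^2+\varepsilon},\,1]$ for all $x$. By continuity, all later variances lie in compact subsets of $(0,\infty)$. In particular $K(x,x)$ is bounded. ∎

## D Proof of Theorem 2

Put $U=f_\theta(x)$ and $V=\sum_a\alpha_af_\theta(x_a)$. At each width these are smooth in $\theta$ with polynomially bounded derivatives. By (4) and Cauchy–Schwarz,
$$\big(\mathbb E[\nabla U\cdot\nabla V]\big)^2\le\mathbb E[U^2]\,\big(\mathbb E\|\nabla V\|^2+\mathbb E\|\nabla^2V\|_F^2\big).\tag{5}$$
Here $\mathbb E[U^2]=\mathbb E\|\varphi_w(x)\|^2$. By Lemma 2, letting $n\to\infty$ gives $\bar f(x)^2\le K(x,x)B^2$.

In a normalised architecture, (2) bounds $K(x,x)$. If the LN is last, then $\|\varphi_w(x)\|^2\le1+\sigma_b^2$. ∎

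We record one consequence. Taking $U=V=\sum_az_af_\theta(x_a)$ in (5) gives
$$(z^\top\Theta_{\rm tr}z)^2\le(z^\top K_{\rm tr}z)\;z^\top(\Theta_{\rm tr}+\Upsilon_{\rm tr})z .$$
Hence Assumption 1 implies that $K_{\rm tr}$ is invertible.

## E Proof of Theorem 3

**The kernel.** Let $(\mathsf w,\mathsf b)$ be standard Gaussian in $\mathbb R^2\times\mathbb R$, and put $h_x=\sum_jc_j\phi(\mathsf w\cdot p_j/\sqrt2+\sigma_b\mathsf b)$. Define
$$A(x,x')=\mathbb E[h_xh_{x'}],\qquad \dot A(x,x')=\mathbb E[\nabla h_x\cdot\nabla h_{x'}],\qquad S(x)^2=A(x,x)+\sigma_b^2+\varepsilon .$$
The denominator $\hat S$ of the LN tends to $S(x)$. Its Jacobian is $\hat S^{-1}(I-P)$, where $P$ has rank at most two, has norm at most one and is independent of $v$. So $P$ maps the readout weights to a vector of norm $O_P(1)$.

The Jacobian of the LN's argument in $w$ has norm $o_P(\sqrt n)$, because the maximum of $n$ independent copies of $\|\nabla h_x\|\in L^2$ is $o_P(\sqrt n)$. Therefore $P$ contributes $o_P(1)$ to $\nabla f$. Summing the three layers with the law of large numbers gives
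$$\Theta(x,x')=\sigma_b^2+\frac{2\big(A(x,x')+\sigma_b^2\big)+\dot A(x,x')}{S(x)S(x')}.\tag{6}$$
By Cauchy–Schwarz, only the term containing $\dot A$ can be unbounded.

**(b) implies (a).** Under (b), $\mathcal Lh_{x'}\in L^2$ for each training input $x'$. Then (4) gives $|\dot A(x,x')|\le S(x)\|\mathcal Lh_{x'}\|_{L^2}$, so (6) is bounded in $x$.

**(a) implies (b).** Suppose (b) fails for some variance. It then fails for all larger variances, so fix such a variance $q>\sigma_b^2$. The Hermite coefficients $a_k$ of $\phi(\sqrt q\,\cdot)$ satisfy $\sum k^2a_k^2=\infty$.

Put $p(\vartheta)=\sqrt{2(q-\sigma_b^2)}\,(\cos\vartheta,\sin\vartheta)$. Train on $x'=((1,p(0)))$ with label $1$, and test on
$$x=\big((\lambda,p(-\vartheta)),\ (-2\lambda,p(0)),\ (\lambda,p(\vartheta))\big).$$
All three pre-activations have variance $q$. Let $\beta=1-\sigma_b^2/q$ and $\delta=\beta(1-\cos\vartheta)$, and take $0<\delta\le1/4$. Adjacent pre-activations have correlation $1-\delta$. The outer two have correlation $1-\delta'$, where $\delta'=4\delta-2\delta^2/\beta\in[0,1]$. By (3),
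$$\begin{aligned}A(x,x)&=\lambda^2\sum_ka_k^2\big[6-8(1-\delta)^k+2(1-\delta')^k\big],\\ \dot A(x,x')&=-2\lambda\sum_kka_k^2\big[1-(1-\delta)^k\big].\end{aligned}$$
The first bracket is at most $8$. Using $(1-\delta)^k\ge1-k\delta$ and $(1-\delta')^k\le1-k\delta'+k^2\delta'^2/2$, it is also at most $(16+4/\beta)k^2\delta^2$. The second bracket is at least $\frac12\min(1,k\delta)$. With
$$Q^2=\sum_ka_k^2\min(k,1/\delta)^2,$$
we obtain
$$A(x,x)\le C\lambda^2\delta^2Q^2,\qquad \dot A(x,x')\le-\lambda\delta Q^2 .$$
Choose $\lambda=1/(\delta Q)$. Then $S(x)\le C$, and (6) gives
$$\bar f(x)=\frac{\Theta(x,x')}{\Theta(x',x')}\le C-cQ .$$
As $\delta\to0$, monotone convergence gives $Q\to\infty$. So $\bar f(x)\to-\infty$.

**The ReLU rate.** For ReLU, $a_k^2\asymp qk^{-5/2}$ for even $k\ge2$, and $a_k=0$ for odd $k\ge3$ [9]. Thus $Q\asymp\delta^{-1/4}$ and $|x|\asymp\lambda\asymp\delta^{-3/4}$. This proves $\bar f(x)\le-c|x|^{1/3}$ for small $\delta$.

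For the upper bound, let $x$ be arbitrary and let $x'$ be any training input. Let $\Pi$ project onto Hermite degrees at most $m$. The same coefficient estimates and the triangle inequality give
$$\|\mathcal L\Pi h_{x'}\|_{L^2}\le Cm^{1/4},\qquad \|\nabla(1-\Pi)h_x\|_{L^2}\le C|x|\,m^{-1/4}.$$
Splitting $\dot A$ at degree $m$ and applying (4) to the low degrees yields
$$|\dot A(x,x')|\le C\big(S(x)\,m^{1/4}+|x|\,m^{-1/2}\big).$$
Take $m=\lceil(1+|x|)^{4/3}\rceil$ and use $S(x)\ge\sigma_b$ in (6). ∎

## F Proof of Theorem 4

Let $F(\theta)=(f_\theta(x_a))_a$, $r=y-F$, $J=DF$ and $H_a=\nabla^2f_\theta(x_a)$. Let $\Phi$ have rows $\varphi_w(x_a)$, so that $F=\Phi v$. We may assume $n$ is large, taking $G_n=\emptyset$ otherwise.

**Step 1: the good set.** There are numbers $\delta_n\to0$, with $\delta_n\ge n^{-1/3}\ell^3$, and Borel sets $\Omega_n$ with $\gamma(\Omega_n)\to1$, that have the following property. For $\theta_*\in\Omega_n$ and all $\theta,\theta'$ within distance $\ell^3$ of $\theta_*$,
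$$\begin{gathered}\|J(\theta)J(\theta')^\top-\Theta_{\rm tr}\|\le\delta_n,\qquad\|\Phi(\theta)\Phi(\theta)^\top-K_{\rm tr}\|\le\delta_n,\\ \|H_a(\theta)\|\le n^{-1/3},\qquad\|H_a(\theta)\|_F\le C,\end{gathered}\tag{7}$$
and the norm condition in (2) holds.

The first three bounds follow from Lemmas 1 and 2 and Markov's inequality. The fourth holds at $\theta_*$ by Lemma 2. It extends to the ball because
$$\sup_\theta\|H_a(\theta)-H_a(\theta_*)\|_F^2\le\mathbb E_\zeta\sup_\theta\|H_a(\theta)\zeta-H_a(\theta_*)\zeta\|^2,$$
and by Lemma 1 the right side has expectation $O(\ell^6n^{-1+\beta})$.

Set $G_n=\Omega_n\cap\{\|r\|\le\ell\}$. On $\Omega_n$ we have $\|\Phi\|\le C$, which is a condition on $w$ alone. Given $w$, the vector $F=\Phi v$ is Gaussian. Hence
$$\gamma\big(\Omega_n\cap\{\|r\|>R\}\big)\le Ce^{-cR^2}\qquad(R\ge0),\tag{8}$$
and in particular $\gamma(G_n)\to1$.

**Step 2: the training map.** Fix $\theta_*\in G_n$ and start gradient descent at any $\theta$ with $\|\theta-\theta_*\|<\ell^2$. Subscript $j$ denotes evaluation at the $j$th iterate, so $\|r_0\|\le C\ell^2$. Choose $\kappa$ with $\|I-\eta\Theta_{\rm tr}\|<\kappa<1$. We have
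$$\theta_{j+1}=\theta_j+\eta J_j^\top r_j,\qquad r_{j+1}=(I-\eta\bar J_jJ_j^\top)r_j,$$
where $\bar J_j$ is the average of $J$ along the step. By (7) and induction,
$$\|r_j\|\le\kappa^j\|r_0\|,\qquad\|\theta_j-\theta\|\le C\|r_0\| .$$
The path therefore stays in the ball where (7) holds, and it converges to zero loss.

Let $D_j=\partial\theta_j/\partial\theta$ and $E_j=J_jD_j$. Then
$$D_{j+1}-D_j=-\eta J_j^\top E_j+\eta\sum_ar_{j,a}H_{a,j}D_j.\tag{9}$$
Since $\|I-\eta J_j^\top J_j\|\le1$, we have $\|D_{j+1}\|\le(1+C\delta_n\kappa^j)\|D_j\|$, and so $\|D_j\|\le2$. Also $\|J_{j+1}-J_j\|\le C\delta_n\kappa^j$. Multiplying (9) by $J_j$ therefore gives, in operator norm,
$$E_{j+1}=(I-\eta J_jJ_j^\top)E_j+O(\delta_n\kappa^j).$$
Hence $\|E_jz\|\le\kappa^j\|J_0z\|+C\delta_nj\kappa^j\|z\|$ for every vector $z$. Now sum (9), noting that $J_j^\top E_j$ has rank at most $N$:
$$\|(D_t-I)z\|\le C\|J_0z\|+C\delta_n\|z\|,\qquad \|D_t-I\|_F\le C(1+\|r_0\|).\tag{10}$$
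The sums converge uniformly in $\theta$. Thus $\theta_\infty$ is a $C^1$ function of $\theta$, and (10) also holds for $t=\infty$.

**Step 3: correcting the readout.** Let $Z(\theta)$ be the matrix with $N$ columns whose $w$-block is zero and whose $v$-block is $\Phi^\top K_{\rm tr}^{-1}$. The inverse exists by Appendix D. By (7), $\|Z\|\le C$ and $JZ=I+O(\delta_n)$.

Since $\varphi_w(x_a)=\nabla_vf_\theta(x_a)$, the derivative of a column $Z_a$ is a fixed linear combination of row blocks of the Hessians. So $\|DZ_a\|\le Cn^{-1/3}$ and $\|DZ_a\|_F\le C$.

Define
$$u(\theta)=\theta_t-\theta+Z(\theta)\big(F(\theta)-F(\theta_t)\big).$$
This map is $C^1$ on an open set containing $G_n$, with
$$Du=D_t-I+Z(J_0-J_tD_t)+\sum_a(r_{t,a}-r_{0,a})\,DZ_a .$$
The term $Z(J_0-J_tD_t)$ has bounded norm and rank at most $N$. Therefore
$$\|u\|\le C\|r_0\|,\qquad\|Du\|_F\le C(1+\|r_0\|).\tag{11}$$

Write $J_*=J(\theta_*)$. Both $J_0$ and $J_t$ equal $J_*+O(\delta_n)$. In operator norm we thus have
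$$Du=(I-ZJ_*)(D_t-I)+O(\delta_n),\qquad J_*(I-ZJ_*)=O(\delta_n).$$
Together with (10), this gives
$$\|J_*Du\|\le C\delta_n,\qquad\|Du\,z\|\le C\|J_*z\|+C\delta_n\|z\| .$$
Combining these two bounds, for all $\theta,\theta'$ at distance less than $\ell^2$ from $\theta_*$,
$$\|Du(\theta)\,Du(\theta')\|\le C\delta_n\le\tfrac12.\tag{12}$$

**Step 4: change of measure.** Both maps $T_\pm=\mathrm{id}\pm u$ are injective on $G_n$. Indeed, suppose $\theta_*,\theta'\in G_n$ have the same image, and put $z=\theta'-\theta_*$. By (11), $\|z\|\le C\ell<\ell^2$. If $\bar D$ is the average of $Du$ along the segment between them, then $z=\mp\bar Dz$, so $z=\bar D^2z$. But $\|\bar D^2\|\le\frac12$ by (12), so $z=0$.

For Borel $\mathcal A\subset G_n$, the change of variables formula now gives
$$\gamma(T_\pm\mathcal A)=\int_{\mathcal A}\Lambda_\pm\,d\gamma,\qquad \Lambda_\pm=|\det(I\pm Du)|\,e^{\mp\theta\cdot u-\|u\|^2/2}.$$
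The eigenvalues $\mu_i$ of $Du$ satisfy $|\mu_i|^2\le\frac12$ by (12), and $\sum|\mu_i|^2\le\|Du\|_F^2$ by Schur's inequality. Consequently
$$\Lambda_+\Lambda_-=e^{-\|u\|^2}\prod_i|1-\mu_i^2|\ \ge\ \exp\big(-\|u\|^2-2\|Du\|_F^2\big).$$
By Cauchy–Schwarz and $\gamma(T_-\mathcal A)\le1$, we have $\int_{\mathcal A}\sqrt{\Lambda_+\Lambda_-}\,d\gamma\le\gamma(T_+\mathcal A)^{1/2}$. Using (11), there is a constant $C_1$ such that
$$\gamma(\mathcal A)\le e^{C_1(1+R^2)}\,\gamma(T_+\mathcal A)^{1/2}\qquad\text{whenever }\mathcal A\subset G_n\cap\{\|r\|\le R\}.\tag{13}$$

**Step 5: the test input.** Nothing so far has involved $x$. Let $\mathcal A$ be the set of initialisations in $G_n\cap\{\|r\|\le R\}$ for which $|f_{\theta_t}(x)|>s\|\varphi_{w_t}(x)\|$.

For $\theta\in\mathcal A$, the point $T_+\theta$ has exactly the hidden weights $w_t$. Its readout differs from $v_t$ by at most $C_2R$, for a constant $C_2$. Take $R=\beta s$, where $\beta>0$ satisfies $C_2\beta\le\frac12$ and $C_1\beta^2\le\frac1{32}$. Then
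$$T_+\mathcal A\subset\big\{(w,v):|v\cdot\varphi_w(x)|>\tfrac s2\|\varphi_w(x)\|\big\}.$$
Under $\gamma$ the readout $v$ is independent of $w$, so this set has measure at most $2e^{-s^2/8}$. By (13),
$$\gamma(\mathcal A)\le\sqrt2\,e^{C_1}e^{-s^2/32}.$$
Adding (8) with $R=\beta s$ proves the first claim.

For a normalised architecture, (2) applies to $w_t$ on $G_n$. Hence $\|\varphi_{w_t}(x)\|\le C$ for every $x$, and the second claim follows. ∎
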